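\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bs}{\mathbf s}
\newcommand{\br}{\mathbf r}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}

\title{Sharp Safety Factor and Linear Rate for Decentralized Gradient Tracking with Adaptive Per-Agent Stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AdGT is a gradient-tracking method in which every agent computes its stepsize from its own gradient differences and a common safety factor $\gamma$. Ghaderyan and Werner proved that it converges linearly when $\gamma$ is at least of order $\kappa^3/(1-\lambda)^2$, where $\kappa$ is the condition number and $1-\lambda$ is the spectral gap. We determine the true threshold up to an absolute constant. Let $\sigma=\min\{1-\lambda,(1+\lambda_n)^2\}$, where $\lambda_n$ is the smallest eigenvalue of the mixing matrix. The unmodified method converges linearly for every $\gamma\ge5\kappa/\sigma$. For $\kappa\ge250$, it can diverge for every $\gamma\le\kappa/(500\sigma)$. The number of iterations per halving of the error drops from $O(\kappa^4/(1-\lambda)^2)$ to $O(\kappa^2/\sigma)$, and we show that no choice of $\gamma$ improves this order in the worst case. A second sufficient condition uses the constants of the individual agents. On dense networks it replaces $\kappa$ by local and averaged condition numbers, and it yields $n$-agent problems on which AdGT is faster by a factor of order $n$ than the same recursion with any common constant stepsize.
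\end{abstract}

\noindent\textbf{Keywords:} gradient tracking, uncoordinated stepsizes, adaptive methods, lower bounds.

\section{Introduction}

In many learning and control tasks, $n$ agents hold private cost functions $f_i:\R^p\to\R$ and must solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^p}\ \bar f(x)\triangleq\frac1n\sum_{i=1}^nf_i(x)
\end{equation}
by exchanging messages with their neighbors in a graph.

Gradient tracking (GT) \cite{xu,next,diging,quli} solves \eqref{eq:problem} at a linear rate when the costs are smooth and strongly convex. Its behavior under a common stepsize has been studied closely. Koloskova, Lin and Stich \cite{kls} showed that the negative eigenvalues of the mixing matrix play a role separate from the spectral gap. Alghunaim, Cai and Sayed \cite{acs} refined this dependence for stochastic GT, and the network parameter $\sigma$ used below already occurs in their common-stepsize conditions.

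Linear convergence with agent-dependent stepsizes was established in \cite{nosu,frost}, and with stepsizes that also vary in time in \cite{mjk}. In centralized optimization, Malitsky and Mishchenko \cite{mm} showed that a stepsize can be computed from two consecutive gradients. Adaptive decentralized methods that need no global constants were developed in \cite{ksg}, with line search, and in \cite{cks}, without it. The latter needs $O(\kappa/(1-\lambda))$ iterations per halving of the error. These methods coordinate their stepsizes through additional scalar messages, as does the rule of \cite{wang} for scalar quadratic costs. Gains from local stepsizes over centralized gradient descent are studied in \cite{cww}.

Ghaderyan and Werner \cite{adgt} proposed AdGT, in which no stepsize information is exchanged. Each agent runs the rule of \cite{mm} on its own cost, with a safety factor $\gamma$. Their main result \cite[Theorems~1--2 and Remark~10]{adgt} gives linear convergence when
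\begin{equation}\label{eq:old}
\gamma>\frac{5\kappa(1+2\kappa^2)}{2(1-\lambda)^2}.
\end{equation}
The certified rate is the spectral radius of a nonnegative matrix with a diagonal entry $1-1/(2\gamma\kappa)$. The resulting bound is therefore at best of order $\kappa^4/(1-\lambda)^2$ iterations per halving. We know of no better guarantee for AdGT and of no lower bound. This raises a first question:
\begin{center}\itshape
How large must the safety factor be, and how fast is AdGT with the best choice of it?
\end{center}
The experiments in \cite{adgt} show the largest gains when a few agents have large smoothness constants. Such agents make \eqref{eq:old} more restrictive, so there is a second question:
\begin{center}\itshape
Is there a guarantee for AdGT that is insensitive to a few such agents?
\end{center}

\textit{Contributions:} We answer both questions for the original algorithm under the original assumptions.
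\begin{itemize}
\item GT with arbitrary agent- and time-dependent stepsizes in $[0,\sigma/(10L)]$ contracts a Lyapunov function at a rate set by the average stepsize (Theorem~\ref{thm:general}). No bound on the ratio of the stepsizes is needed. As a result, \eqref{eq:old} can be replaced by $\gamma\ge5\kappa/\sigma$ (Theorem~\ref{thm:main}). This saves a factor of at least $\kappa^2$ on every network, and at least $\kappa^2/(1-\lambda)$ for positive semidefinite weights.
\item The order $\kappa/\sigma$ is necessary (Theorem~\ref{thm:diverge}), and the rate in Theorem~\ref{thm:main} is attained up to a constant (Theorem~\ref{thm:slow}). Together these results identify the worst-case complexity of optimally tuned AdGT (Corollary~\ref{cor:sharp}).
\item We give a second condition on $\gamma$ that depends on the individual agents (Theorem~\ref{thm:hetero} and Proposition~\ref{prop:dense}). It can remain bounded as $\kappa\to\infty$, and it gives an unbounded speedup over every common constant stepsize (Proposition~\ref{prop:gain}).
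\end{itemize}

Section~2 recalls the method, Section~3 states the results, Section~4 works out an example, and Section~5 lists open problems. The longer proofs are in the appendices.

\textit{Notation:} We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_2$ for the spectral norm. For $P\succeq0$, we set $\|X\|_P^2=\tr(X^\top PX)$. The averaging matrix is $J=\one\one^\top/n$.

\section{The AdGT Method}

There are $n\ge2$ agents. The following three assumptions are those of \cite{adgt}.

\begin{assumption}\label{as:net}
The mixing matrix $W=[w_{ij}]$ is symmetric and doubly stochastic, has a positive diagonal, and has a connected graph.
\end{assumption}

Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$ be its eigenvalues, and let $\lambda=\max\{|\lambda_2|,|\lambda_n|\}$. Define
\[
\delta=1-\lambda,\qquad \nu=\min\{1,1+\lambda_n\},\qquad \sigma=\min\{\delta,\nu^2\}.
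\]
Then $\delta\le\nu$ and $\delta^2\le\sigma\le\delta$. If $W\succeq0$, then $\sigma=\delta$.

\begin{assumption}\label{as:smooth}
Each $f_i$ has an $L_i$-Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{as:sc}
Each $f_i$ is $\mu_i$-strongly convex, with $\mu_i>0$.
\end{assumption}

We put $L=\max_iL_i$, $\mu=\min_i\mu_i$, $\kappa=L/\mu$, and
\[
\bar L=\frac1n\sum_iL_i,\qquad \bar\mu=\frac1n\sum_i\mu_i,\qquad L_H=\Big(\frac1n\sum_i\frac1{L_i}\Big)^{-1}.
\]
Our first theorem needs only the Polyak--\L ojasiewicz inequality, which Assumption~\ref{as:sc} implies with $\mu_{\rm PL}=\bar\mu$.

\begin{assumption}\label{as:pl}
The value $\bar f^*=\inf\bar f$ is finite, and there is $\mu_{\rm PL}\in(0,L]$ such that $\|\nabla\bar f(x)\|^2\ge2\mu_{\rm PL}(\bar f(x)-\bar f^*)$ for all $x$.
\end{assumption}

The local variables $x_i^k,y_i^k\in\R^p$ are the rows of $\bx^k,\by^k\in\R^{n\times p}$, and $\nabla f(\bx)$ has rows $\nabla f_i(x_i)$. Under Assumption~\ref{as:sc}, $x^*$ is the solution of \eqref{eq:problem}, and every row of $\bx^*$ equals $x^*$. With $D^k=\diag(\alpha_1^k,\dots,\alpha_n^k)$ and $\by^0=\nabla f(\bx^0)$, the GT recursion is
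\begin{equation}\label{eq:gt}
\bx^{k+1}=W(\bx^k-D^k\by^k),\qquad
\by^{k+1}=W\by^k+\nabla f(\bx^{k+1})-\nabla f(\bx^k).
\end{equation}
Since $JW=J$, induction gives $J\by^k=J\nabla f(\bx^k)$ for all $k$.

\subsection{Adaptive Stepsizes}

AdGT \cite[Algorithm~1 with update~(8)]{adgt} is \eqref{eq:gt} with $\theta_i^0=0$ and
\begin{equation}\label{eq:rule}
\alpha_i^{k+1}=\min\Big\{\frac1{2\gamma L_{f_i}^k},\ \sqrt{1+\theta_i^k}\,\alpha_i^k\Big\},\qquad
\theta_i^{k+1}=\frac{\alpha_i^{k+1}}{\alpha_i^k},
\end{equation}
where $L_{f_i}^k=\|\nabla f_i(x_i^{k+1})-\nabla f_i(x_i^k)\|/\|x_i^{k+1}-x_i^k\|$. An agent that does not move keeps its stepsize. We call an initialization \emph{admissible} if $x_i^1\ne x_i^0$ and $\alpha_i^0\ge1/(2\gamma L_i)$ for all $i$. These are the initial conditions required in \cite[Theorem~2]{adgt}.

\section{Main Results}

We begin with the stepsize bounds obtained in the proof of \cite[Lemma~1]{adgt}.

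\begin{lemma}\label{lem:steps}
Under Assumptions~\ref{as:smooth}--\ref{as:sc}, AdGT with an admissible initialization satisfies $1/(2\gamma L_i)\le\alpha_i^k\le1/(2\gamma\mu_i)$ for all $i$ and all $k\ge1$.
\end{lemma}

This follows by induction, because $\mu_i\le L_{f_i}^k\le L_i$ and the second candidate in \eqref{eq:rule} is at least $\alpha_i^k$.

The analysis in \cite{adgt} measures progress by the smallest stepsize and errors by the largest. We avoid this loss by weighting both with $D^k$. Let $\bar x^k$ and $\bar\alpha^k$ be the averages of $x_i^k$ and $\alpha_i^k$ over the agents, and define
\[
F_k=n\big(\bar f(\bar x^k)-\bar f^*\big),\qquad \bu^k=D^k\by^k,\qquad \be^k=\by^k-J\nabla f(J\bx^k).
\]
The next lemma is a per-agent form of a standard inequality for inexact gradient steps; see, for example, \cite{page}.

\begin{lemma}\label{lem:descent}
Under Assumptions~\ref{as:net}, \ref{as:smooth} and \ref{as:pl}, recursion \eqref{eq:gt} with nonnegative stepsizes satisfies
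\begin{equation}\label{eq:descent}
F_{k+1}\le(1-\mu_{\rm PL}\bar\alpha^k)F_k-\tfrac12\|\by^k\|_{D^k}^2+\tfrac12\|\be^k\|_{D^k}^2+\tfrac{\bar L}2\|J\bu^k\|^2.
\end{equation}
\end{lemma}

To control $\be^k$, let $T=I-(W^2)^{1/2}$, let $R$ be the pseudoinverse of $T$, and set
\[
\bz^k=\tfrac12(I+W)\bx^k,\qquad \br^k=\nabla f(\bx^k)-\nabla f(\bz^k),\qquad \bs^k=(I-J)(\by^k-\br^k).
\]
The point $\bz^k$ is used only in the analysis. It filters out the modes of $W$ near $-1$, so that the effects of the two ends of the spectrum add instead of multiplying.

\begin{lemma}\label{lem:network}
Let $N_k=\|T\bx^k\|$ and $U_k=\|\bu^k\|$. Under Assumptions~\ref{as:net}--\ref{as:smooth}, recursion \eqref{eq:gt} satisfies
\begin{align}
\|\bx^{k+1}\|_T^2&\le\|\bx^k\|_T^2-N_k^2+U_k^2,\label{eq:cons}\\
\|\bs^{k+1}\|_R^2&\le\|\bs^k\|_R^2-\|\bs^k\|^2+10(L/\sigma)^2(N_k^2+U_k^2),\label{eq:track}\\
\|\be^k\|^2&\le2\|\bs^k\|^2+3(L/\sigma)^2N_k^2.\label{eq:err}
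\end{align}
\end{lemma}

Appendix~\ref{app:lemmas} proves both lemmas. They combine into a one-step contraction.

\begin{theorem}\label{thm:general}
Let Assumptions~\ref{as:net}, \ref{as:smooth} and \ref{as:pl} hold, and define
\[
a=\frac{\sigma}{10L},\qquad V_k=F_k+2a\|\bs^k\|_R^2+\frac1{4a}\|\bx^k\|_T^2.
\]
At every iteration of \eqref{eq:gt} at which all $\alpha_i^k$ lie in $[0,a]$,
\[
V_{k+1}\le(1-\mu_{\rm PL}\bar\alpha^k)V_k.
\]
\end{theorem}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:net}--\ref{as:sc} hold and let $\gamma\ge5\kappa/\sigma$. Then AdGT with an admissible initialization satisfies
\[
\|\bx^k-\bx^*\|^2\le\frac{2V_1}{\bar\mu}\Big(1-\frac{\bar\mu}{2\gamma L_H}\Big)^{k-1},\qquad k\ge1.
\]
For $\gamma=5\kappa/\sigma$, the factor in parentheses is at most $1-\sigma/(10\kappa^2)$.
\end{theorem}

Appendix~\ref{app:main} proves both theorems.

We now show that the threshold and the rate are sharp. Fix $\kappa\ge1$ and $0<\delta_0\le\nu_0\le1$, and put $\sigma_0=\min\{\delta_0,\nu_0^2\}$. Let $\mathcal C(\kappa,\delta_0,\nu_0)$ be the class of problems that satisfy Assumptions~\ref{as:net}--\ref{as:sc} with $L/\mu\le\kappa$, $\delta\ge\delta_0$ and $\nu\ge\nu_0$. The choice $\nu_0=\delta_0$ constrains only the spectral gap, as in \cite{adgt}. The choice $\nu_0=1$ gives positive semidefinite weights. Define
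\[
\mathsf r(\gamma)=\sup\ \limsup_{k\to\infty}\|\bx^k-\bx^*\|^{1/k},
\]
where the supremum is over all admissibly initialized runs of AdGT with safety factor $\gamma$ on this class. Theorem~\ref{thm:main} gives $\mathsf r(\gamma)<1$ for $\gamma\ge5\kappa/\sigma_0$.

\begin{theorem}\label{thm:diverge}
Let $\kappa\ge250$ and $0<\delta_0\le\nu_0\le1$. If $0<\gamma\le\kappa/(500\sigma_0)$, then $\mathsf r(\gamma)>1$. Exponential divergence occurs with scalar quadratic costs and at most four agents.
\end{theorem}

A lower bound on the rate needs a different idea. When the iterates move along a direction of low curvature, rule \eqref{eq:rule} normally increases the stepsize. We construct a run in which, at every second iteration, each agent's displacement in that direction cancels exactly. The agent then observes only the largest curvature and resets its stepsize.

\begin{theorem}\label{thm:slow}
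There is an absolute constant $\gamma_0\ge1$ such that, for all $\kappa\ge2$, $0<\delta_0\le\nu_0\le1/5$ and $\gamma\ge\gamma_0$,
\[
\mathsf r(\gamma)\ge1-\frac1{\gamma\kappa}.
\]
Four agents whose costs all have Hessian $\diag(1,\kappa)$ suffice.
\end{theorem}

The constructions are in Appendices~\ref{app:diverge} and \ref{app:slow}.

\begin{corollary}\label{cor:sharp}
If $\kappa\ge500\gamma_0$ and $0<\delta_0\le\nu_0\le1/5$, then
\[
1-\frac{500\,\sigma_0}{\kappa^2}\le\inf_{\gamma>0}\mathsf r(\gamma)\le1-\frac{\sigma_0}{20\,\kappa^2}.
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:main} with $\gamma=5\kappa/\sigma_0$. For the lower bound, Theorem~\ref{thm:diverge} covers $\gamma\le\kappa/(500\sigma_0)$. Every larger $\gamma$ exceeds $\gamma_0$, so Theorem~\ref{thm:slow} applies to it.
\end{proof}

\begin{remark}
The order $\kappa^2/\sigma$ is worse than the order $\kappa/\delta$ obtained in \cite{cks} by a different method with coordinated stepsizes. Corollary~\ref{cor:sharp} shows that no analysis of AdGT can remove this gap over these classes.
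\end{remark}

On particular problems, a much smaller safety factor suffices. Let $\Lambda=\diag(L_i)$, $M=\diag(\mu_i)$ and $\rho=1-\delta/4$. For a symmetric $n\times n$ matrix $X$, write $[X]=\|\Lambda^{1/2}XM^{-1/2}\|_2$, and define
\[
\Gamma=[J]+\sum_{t\ge0}\rho^{-t-1}[W^t-J].
\]
This quantity measures how strongly the network couples agents with small $\mu_i$ to agents with large $L_i$.

\begin{theorem}\label{thm:hetero}
Let Assumptions~\ref{as:net}--\ref{as:sc} hold and let $\gamma\ge2\Gamma^2$. Then AdGT with an admissible initialization satisfies $\|\bx^k-\bx^*\|=O(\beta^k)$, where
\[
\beta^2=\max\Big\{\rho^2,\ 1-\frac{\bar\mu}{2\gamma L_H}\Big\}.
\]
\end{theorem}

\begin{proposition}\label{prop:dense}
Let $\kappa_{\rm loc}=\max_iL_i/\mu_i$ and $\kappa_{\rm av}=\bar L\cdot\frac1n\sum_i\mu_i^{-1}$. If $b\ge1$ and $w_{ij}\le b/n$ for all $i\ne j$, then
\[
\Gamma\le\frac4{3\delta}\sqrt{\kappa_{\rm loc}}+\frac{43\,b}{\delta^3}\sqrt{\kappa_{\rm av}}.
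\]
\end{proposition}

Appendix~\ref{app:hetero} proves both statements. For fixed $b$ and $\delta$, a safety factor of order $\kappa_{\rm loc}+\kappa_{\rm av}$ is thus enough, however large $\kappa$ is.

\begin{remark}
The case in which only $\bar f$ is strongly convex was left open in \cite{adgt}. Case~1 in Appendix~\ref{app:diverge} shows that, for every $\gamma$, AdGT can diverge with $n=2$, $W=J$ and $L/\bar\mu\le2$. Hence no safety factor that depends only on $W$ and $L/\bar\mu$ is sufficient. If $a$ is added as a third candidate in \eqref{eq:rule}, with $1/0=\infty$, then $\min\{a,1/(2\gamma L_i)\}\le\alpha_i^k\le a$ for $k\ge1$. Theorem~\ref{thm:general} then gives linear decay of $V_k$ for every $\gamma>0$, without convexity of the $f_i$.
\end{remark}

\begin{remark}
Update~(12) of \cite{adgt} adds a tracking-based candidate to the minimum in \eqref{eq:rule}, and update~(17) clips the result from below. Let $\gamma\ge5\kappa/\sigma$, and take clipping levels in $(0,a]$. Both updates then keep the stepsizes in $[0,a]$ for $k\ge1$. By Theorem~\ref{thm:general}, update~(17) converges linearly without the tracking-disagreement condition of \cite[Proposition~1]{adgt}. Update~(12) does so whenever the stepsizes of a single agent stay bounded away from zero.
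\end{remark}

\section{An Example with Heterogeneous Local Smoothness}

We report no numerical experiments. The following family, in which one agent has a large smoothness constant, can be treated analytically.

\begin{proposition}\label{prop:gain}
Let $n>120$, $W=\frac12(I+J)$, and $f_i(x)=\frac12h_ix^2+b_ix$, where $h_1=n$ and $h_2=\dots=h_n=1$.
\begin{itemize}
\item[(i)] For all $b_i$ and every admissible initialization, AdGT with $\gamma=128$ satisfies $\|\bx^k-\bx^*\|^2=O\big((1-1/256)^k\big)$.
\item[(ii)] For every $\alpha>0$, there are $b_i$ and $\bx^0$ such that \eqref{eq:gt} with $D^k=\alpha I$ satisfies $\limsup_k\|\bx^k-\bx^*\|^{1/k}\ge1-60/n$.
\end{itemize}
\end{proposition}

Appendix~\ref{app:gain} contains the calculation. Here $\kappa=n$, so \eqref{eq:old} certifies only order $n^4$ iterations per halving, and a bound of the form $\kappa/\delta$ gives order $n$. Asymptotically, AdGT needs a number of iterations per halving that does not depend on $n$.

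\section{Conclusion}

The worst-case safety factor of AdGT has order $\kappa/\sigma$, and with this choice the method needs $O(\kappa^2/\sigma)$ iterations per halving of the error. On dense networks, local and averaged condition numbers suffice to set the safety factor.

Several questions remain. We have not optimized the constants, and the divergence result requires $\kappa\ge250$. The matching lower bound on the rate uses a negative eigenvalue and an exact cancellation. A better rate may therefore hold for positive semidefinite weights or for generic initial points. Unconditional convergence of the unclipped tracking-based updates of \cite{adgt} also remains open.

\appendix

\section{Proofs of Lemmas~\ref{lem:descent} and \ref{lem:network}}\label{app:lemmas}

\subsection{The Descent Inequality}

Let $G=\nabla\bar f(\bar x^k)$. The rows of $\be^k$ are $y_i^k-G$, and $\bar x^{k+1}=\bar x^k-\frac1n\sum_i\alpha_i^ky_i^k$. Since $\nabla\bar f$ is $\bar L$-Lipschitz,
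\[
F_{k+1}\le F_k-\sum_i\alpha_i^k\langle G,y_i^k\rangle+\tfrac{\bar L}2\|J\bu^k\|^2.
\]
Substitute $2\langle G,y_i^k\rangle=\|G\|^2+\|y_i^k\|^2-\|y_i^k-G\|^2$ and use $\frac n2\|G\|^2\ge\mu_{\rm PL}F_k$. This gives \eqref{eq:descent}. \qed

\subsection{The Network Inequalities}

For $|w|<1$ and vectors $v,d$, convexity of the squared norm gives
\[
\|wv+d\|^2\le|w|\,\|v\|^2+\frac{\|d\|^2}{1-|w|}.
\]
Apply this in an orthonormal eigenbasis of $W$, with $w=\lambda_j$ for $j\ge2$. Multiplying by $1-|\lambda_j|$, or by its reciprocal, and summing over $j$ yields
\begin{align}
\|WX+Y\|_T^2&\le\|X\|_T^2-\|TX\|^2+\|Y\|^2,\label{eq:T}\\
\|WX+Y\|_R^2&\le\|X\|_R^2-\|(I-J)X\|^2+\|RY\|^2.\label{eq:R}
\end{align}
Inequality \eqref{eq:cons} follows from \eqref{eq:T} with $X=\bx^k$ and $Y=-W\bu^k$.

For $j\ge2$ we have $1-|\lambda_j|\ge\delta$ and $(1-\lambda_j)/(1-|\lambda_j|)\le2/\nu$. Hence
\begin{gather*}
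\|R\|_2\le1/\delta,\qquad \|R(I-W)\|_2\le2/\nu,\\
\|(I-J)\bx^k\|\le N_k/\delta,\qquad \|\br^k\|\le\tfrac L2\|(I-W)\bx^k\|\le LN_k/\nu.
\end{gather*}
Next, $\bz^{k+1}-\bz^k=-\frac12(I-W^2)\bx^k-\frac12(I+W)W\bu^k$. Since $\frac12(1-\lambda_j^2)\le1-|\lambda_j|$, we obtain $\|\bz^{k+1}-\bz^k\|\le N_k+U_k$.

The tracking recursion can be written as
\[
\by^{k+1}-\br^{k+1}=W(\by^k-\br^k)-(I-W)\br^k+\nabla f(\bz^{k+1})-\nabla f(\bz^k).
\]
Thus $\bs^{k+1}=W\bs^k+Y$, where $Y=(I-J)\big(\nabla f(\bz^{k+1})-\nabla f(\bz^k)\big)-(I-W)\br^k$, and
\[
\|RY\|\le\frac L\delta(N_k+U_k)+\frac{2L}{\nu^2}N_k\le\frac L\sigma(3N_k+U_k).
\]
Now \eqref{eq:R} and $(3N_k+U_k)^2\le10(N_k^2+U_k^2)$ give \eqref{eq:track}.

Finally, $(I-J)\be^k=\bs^k+(I-J)\br^k$ and $J\be^k=J\big(\nabla f(\bx^k)-\nabla f(J\bx^k)\big)$. These two parts are orthogonal, so
\[
\|\be^k\|^2\le2\|\bs^k\|^2+2L^2N_k^2/\nu^2+L^2N_k^2/\delta^2.
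\]
Since $\sigma\le\delta\le\nu$, this implies \eqref{eq:err}. \qed

\section{Proofs of Theorems~\ref{thm:general} and \ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Since $0\preceq D^k\preceq aI$, we have $\|\by^k\|_{D^k}^2\ge U_k^2/a$ and $\|\be^k\|_{D^k}^2\le a\|\be^k\|^2$. Also, $\bar L\le L/\sigma=1/(10a)$. Hence \eqref{eq:descent} and \eqref{eq:err} give
\[
F_{k+1}\le(1-\mu_{\rm PL}\bar\alpha^k)F_k-\frac9{20a}U_k^2+a\|\bs^k\|^2+\frac3{200a}N_k^2.
\]
Add $2a$ times \eqref{eq:track} and $1/(4a)$ times \eqref{eq:cons}. The coefficient of $U_k^2/a$ becomes $-\frac9{20}+\frac15+\frac14=0$, and that of $N_k^2/a$ becomes $\frac3{200}+\frac15-\frac14=-\frac7{200}$. Therefore
\[
V_{k+1}\le V_k-\mu_{\rm PL}\bar\alpha^kF_k-a\|\bs^k\|^2-\frac7{200a}N_k^2.
\]
Because $\|\bs^k\|^2\ge\delta\|\bs^k\|_R^2$ and $N_k^2\ge\delta\|\bx^k\|_T^2$,
\[
a\|\bs^k\|^2+\frac7{200a}N_k^2\ge\frac{7\delta}{50}(V_k-F_k).
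\]
The claim follows from $\mu_{\rm PL}\bar\alpha^k\le La\le\delta/10\le7\delta/50$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $k\ge1$, Lemma~\ref{lem:steps} gives $\alpha_i^k\le1/(2\gamma\mu)\le a$ and $\bar\alpha^k\ge1/(2\gamma L_H)$. Apply Theorem~\ref{thm:general} with $\mu_{\rm PL}=\bar\mu$. It remains to note that strong convexity and $4a/\delta\le2/\bar\mu$ imply
\[
\|\bx^k-\bx^*\|^2=n\|\bar x^k-x^*\|^2+\|(I-J)\bx^k\|^2\le\frac2{\bar\mu}F_k+\frac1\delta\|\bx^k\|_T^2\le\frac2{\bar\mu}V_k.
\]
The last assertion uses $L_H/\bar\mu\le\kappa$.
\end{proof}

\section{Proof of Theorem~\ref{thm:diverge}}\label{app:diverge}

\subsection{Scalar Quadratic Costs}

Let $f_i(x)=\frac12h_ix^2+b_ix$, let $H=\diag(h_i)\succ0$, and let $D^k=D\succ0$ be constant. Then \eqref{eq:gt} is a linear map $\mathcal A$ on $\R^{2n}$ that does not depend on $b=(b_i)$. Every point $(\bx^0,\by^0)$ is a valid initial state for the choice $b=\by^0-H\bx^0$.

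\begin{lemma}\label{lem:eig}
Suppose $\mathcal A$ has an eigenvalue $z\ne1$ with $|z|>\lambda$. Then there are $b$ and $\bx^0$ such that $x_i^1\ne x_i^0$ for all $i$ and $\limsup_k\|\bx^k-\bx^*\|^{1/k}\ge|z|$.
\end{lemma}

\begin{proof}
An eigenvector $(\bx,\by)$ satisfies $(zI-W)\by=(z-1)H\bx$. Since $z$ is not an eigenvalue of $W$, we have $\bx\ne0$. Multiplying by $\one^\top$ gives $\one^\top(\by-H\bx)=0$, so the real and imaginary parts of the eigenvector are initial states with $x^*=0$. At least one of them has rate $|z|$.

The error sequence depends linearly on the initial state. The states with rate below $|z|$ therefore form a proper subspace. Each equation $x_i^1=x_i^0$ defines a hyperplane, because $w_{ii}\alpha_i>0$. Finitely many proper subspaces cannot cover $\R^{2n}$.
\end{proof}

Suppose that a plane $\mathcal P\subseteq\R^n$ is invariant under $W$, $H$ and $D$. Express their restrictions in an orthonormal basis in which $W=\diag(w_1,w_2)$. A block row operation and a Schur complement show that the characteristic polynomial of $\mathcal A$ on $\mathcal P\times\mathcal P$ is
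\begin{equation}\label{eq:char}
\chi(z)=\det\begin{bmatrix}zI-W&WD\\-(z-1)H&zI-W\end{bmatrix}
=(z-w_1)^2(z-w_2)^2\det(I+AHBD),
\end{equation}
where $A$ and $B$ are diagonal, with entries $A_j=(z-1)/(z-w_j)$ and $B_j=w_j/(z-w_j)$.

Put $\epsilon=1/(2\gamma)$ and $q=(\kappa-1)^2/(4\kappa)$. If $\alpha_i^0=\epsilon/h_i$, then \eqref{eq:rule} keeps $D^k=\epsilon H^{-1}$ for all $k$. In each example below, the restriction of $H$ is
\[
H=\frac12\begin{bmatrix}1+\kappa&1-\kappa\\1-\kappa&1+\kappa\end{bmatrix}.
\]
Then $\det(AHBD)=\epsilon^2A_1B_1A_2B_2$ and
\[
\tr(AHBD)=\epsilon\big(A_1B_1+A_2B_2+q(A_1-A_2)(B_1-B_2)\big).
\]
With $\phi_w(z)=(z-w)^2+\epsilon w(z-1)$, formula \eqref{eq:char} becomes
\begin{equation}\label{eq:chi}
\chi(z)=\phi_{w_1}(z)\phi_{w_2}(z)+\epsilon q(w_1-w_2)^2z(z-1).
\end{equation}
The factors $\phi_w$ are the known ones for equal curvatures \cite{wang}. The last term is caused by the unequal curvatures and stepsizes.

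\subsection{Three Unstable Networks}

For $\kappa\ge250$ we have $q>(\kappa-2)/4\ge0.248\kappa\ge62$. The hypothesis on $\gamma$ means that $\epsilon\ge250\sigma_0/\kappa$. Hence
\begin{equation}\label{eq:large}
\epsilon q>62\max\{\epsilon,\sigma_0\}.
\end{equation}
By Lemma~\ref{lem:eig}, it suffices to find a problem in the class for which $\chi$ has a root outside the closed unit disk. The coefficient tests below are of the classical Schur--Cohn and Routh--Hurwitz type.

\medskip\noindent\textbf{Case 1: $\epsilon q>1$.}
Take $n=2$, $h=(1,\kappa)$ and $W=J$, so that $\delta=\nu=1$. Then
\[
\chi(z)=z(z-1)\big(z^2-(1-\epsilon)z+\epsilon q\big).
\]
The roots of the quadratic factor have product $\epsilon q>1$.

\medskip\noindent\textbf{Case 2: $\epsilon q\le1$ and $\sigma_0=\delta_0$.}
Let $\eta=\max\{\epsilon,\delta_0\}$, which is below $1/62$ by \eqref{eq:large}, and let $w=1-\eta$. Take $n=2$, $h=(1,\kappa)$ and $W=wI+\eta J$. Then $\delta=\eta\ge\delta_0$ and $\nu=1$. By \eqref{eq:chi},
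\[
\chi(z)/(z-1)=(z-1+\epsilon)\phi_w(z)+\epsilon q\eta^2z.
\]
For a real cubic $z^3-c_1z^2+c_2z-c_3$ with roots $z_1,z_2,z_3$, let
\[
\Delta=\prod_{i<j}(1-z_iz_j)=1-c_2+c_1c_3-c_3^2.
\]
If all roots lie in the closed unit disk, then $\Delta\ge0$: real factors are nonnegative, and nonreal factors occur in conjugate pairs. For the cubic $(z-1+\epsilon)\phi_w(z)$, the product equals
\[
(1-w^2+\epsilon w)\big((\eta+\epsilon w)^2+\epsilon^2w(1-\epsilon)\big)\le3\eta\cdot5\eta^2.
\]
Adding $\epsilon q\eta^2z$ changes only $c_2$ and lowers $\Delta$ by $\epsilon q\eta^2>62\eta^3$. Thus $\Delta<0$, and some root lies outside the disk.

\medskip\noindent\textbf{Case 3: $\epsilon q\le1$ and $\sigma_0=\nu_0^2$.}
Let $\eta=\max\{\sqrt\epsilon,\nu_0\}$, which is below $1/7$ by \eqref{eq:large}. Take $n=4$, $h=(1,\kappa,1,\kappa)$ and
\[
W=\begin{bmatrix}\frac\eta2I&Q\\Q&\frac\eta2I\end{bmatrix},\qquad
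Q=\begin{bmatrix}1-\eta&\eta/2\\\eta/2&1-\eta\end{bmatrix}.
\]
The graph is a four-cycle, and the eigenvalues of $W$ are $1$, $1-\eta$, $-1+2\eta$ and $-1+\eta$. So $\delta=\nu=\eta\ge\nu_0\ge\delta_0$. On the invariant plane $\{(v,-v):v\in\R^2\}$, formula \eqref{eq:chi} holds with $w_j=-1+j\eta$. Put $g=\epsilon q\eta^2$, so that $62\eta^4<g\le\eta^2$. Then
\[
\chi(-1-t)=\prod_{j=1}^2\big((t+j\eta)^2+\epsilon(1-j\eta)(t+2)\big)+g(t+1)(t+2).
\]
Write this polynomial as $t^4+c_1t^3+c_2t^2+c_3t+c_4$. Since $\epsilon\le\eta^2$,
\[
0\le c_2\le5\eta^2+4\epsilon+(2\eta+\epsilon)(4\eta+\epsilon)+g\le19\eta^2,\qquad c_4\ge2g>124\eta^4.
\]
Hence $c_2^2<4c_4$. If all roots had $\operatorname{Re}t\le0$, the polynomial would factor as $(t^2+u_1t+v_1)(t^2+u_2t+v_2)$ with $u_j,v_j\ge0$. This would give $c_2\ge v_1+v_2\ge2\sqrt{c_4}$, a contradiction. So $\chi$ has a root with $\operatorname{Re}z<-1$. \qed

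\section{Proof of Theorem~\ref{thm:slow}}\label{app:slow}

Let $\vartheta=1.3247\ldots$ be the real root of $\vartheta^3=\vartheta+1$, so that $\sqrt{1+1/\vartheta}=\vartheta$. Put
\[
\tau=\frac{\vartheta-1}{\vartheta+1},\qquad \underline\alpha=\frac1{2\gamma\kappa},\qquad H=\diag(1,\kappa),\qquad
W_\omega=\frac12\begin{bmatrix}1-\omega&1+\omega\\1+\omega&1-\omega\end{bmatrix}.
\]
We first build a two-agent reference run with prescribed stepsizes. We then show that AdGT reproduces it on four agents.

\subsection{The Reference Run}

Both agents have Hessian $H$, the minimizer is $0$, and the mixing matrix is $W_\omega$. At each iteration, the \emph{long} agent uses stepsize $\vartheta\underline\alpha$ and the \emph{short} agent uses $\underline\alpha$. The roles are exchanged after every iteration.

The two coordinates evolve independently. In the coordinate with curvature $h$, write the pair $(x,y)$ of the current long agent as $(X+\xi,h(X+\zeta))$, and that of the current short agent as $(X-\xi,h(X-\zeta))$. With $m=h\underline\alpha(\vartheta+1)/2$, recursion \eqref{eq:gt} followed by the exchange of roles reads
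\begin{equation}\label{eq:ref}
X^+=X-m(X+\tau\zeta),\qquad \xi^+=\omega\big(\xi-m(\tau X+\zeta)\big),\qquad \zeta^+=\omega\zeta+\xi+\xi^+.
\end{equation}
Call this linear map $P(m,\omega)$. The displacement of the long agent is
\[
\ell=(X^+-\xi^+)-(X+\xi),
\]
and the displacements of the two agents sum to $2(X^+-X)$.

The eigenvalues of $P(0,\omega)$ are $1,\omega,\omega$. Let $\omega_0=1/(1+2\tau)=0.781\ldots$. Near $(0,\omega_0)$, the simple eigenvalue $1$ continues to a real analytic eigenvalue $r(m,\omega)$. It has an analytic eigenvector $(1,\xi,\zeta)$ with $\xi=\zeta=0$ at $m=0$. By \eqref{eq:ref},
\[
r=1-m+O(m^2),\qquad \xi=-\frac{\omega\tau}{1-\omega}\,m+O(m^2).
\]
On this eigenvector, $\ell=r-1-(1+r)\xi=m\,\psi(m,\omega)$, where $\psi$ is analytic and
\[
\psi(0,\omega)=\frac{2\omega\tau}{1-\omega}-1.
\]
This function of $\omega$ has a simple zero at $\omega_0$. By continuity and the implicit function theorem, there are an absolute constant $m_0>0$ and an interval $\Omega\subset(0,4/5)$ around $\omega_0$ with the following properties.
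\begin{itemize}
\item On $[0,m_0]\times\Omega$, the map $P$ is invertible and has spectral radius $r$. Moreover, $r$ is strictly decreasing in $m$, and $r\ge1-3m/2$.
\item For each $m\in[0,m_0]$, there is $\omega(m)\in\Omega$ with $\psi(m,\omega(m))=0$.
\end{itemize}

Let $\gamma_0=\max\{1,(\vartheta+1)/(4m_0)\}$ and $\gamma\ge\gamma_0$. The two coordinates have parameters $m_1=(\vartheta+1)/(4\gamma\kappa)$ and $m_2=\kappa m_1\le m_0$. Fix $\omega=\omega(m_1)$ and $r_1=r(m_1,\omega)$. Then
\[
1-\frac1{\gamma\kappa}\le r_1<1.
\]

Start the first coordinate at the eigenvector. Then $X^k=r_1^k$. In this coordinate, the long agent does not move and the short agent moves by $2(r_1-1)r_1^k\ne0$.

In the second coordinate, $\ell$ is a nonzero linear functional of $(X,\xi,\zeta)$, since its coefficient of $\xi$ is $-(1+\omega)$. As $P(m_2,\omega)$ is invertible, every initial vector outside a countable union of planes gives $\ell\ne0$ at all iterations. Choose such a vector. Its orbit is $O(r_1^k)$, because $r(m_2,\omega)<r_1$. After scaling it down, we have at every iteration:
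\begin{itemize}
\item[(L)] The long agent moves by $(0,d_2)$ with $d_2\ne0$.
\item[(S)] The short agent moves by $(d_1,d_2)$ with $d_1\ne0$ and $|d_2|\le|d_1|/4$.
\end{itemize}
For a displacement of type (L), the first candidate in \eqref{eq:rule} equals $\underline\alpha$. For any $d\ne0$ with $|d_2|\le|d_1|/2$, the assumption $\kappa\ge2$ gives
\begin{equation}\label{eq:flat}
\|Hd\|/\|d\|\le\sqrt{1+\kappa^2/4}\le\kappa/\sqrt2<\kappa/\vartheta.
\end{equation}
For such a displacement, the first candidate exceeds $\vartheta\underline\alpha$.

\subsection{Realization by AdGT}

Take $W=W_\omega\otimes\frac12\one\one^\top$ on four agents, grouped into the pairs $\mathsf A=\{1,2\}$ and $\mathsf B=\{3,4\}$. Its eigenvalues are $1,0,0,-\omega$, so $\delta=\nu=1-\omega>1/5$.

All four costs have Hessian $H$. For $k\ge1$, the two members of a pair have the same $x_i^k$. The pair averages of $x_i^k$ and $y_i^k$ follow the reference recursion as long as the pair average of $\alpha_i^ky_i^k$ equals the prescribed stepsize times the pair average of $y_i^k$.

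Let $\mathsf A$ be long at $k=0$, and denote the reference values by $x_{\mathsf A}^k,y_{\mathsf A}^k,x_{\mathsf B}^k,y_{\mathsf B}^k$. Agents 1 and 2 start at $(x_{\mathsf A}^0,y_{\mathsf A}^0)$. Set
\[
\alpha_1^0=\alpha_2^0=\alpha_3^0=\vartheta\underline\alpha,\qquad \alpha_4^0=2\vartheta\underline\alpha.
\]
Since $1<\kappa/\vartheta<\kappa$, there are arbitrarily small $v\ne0$ with $\|Hv\|/\|v\|=\kappa/\vartheta$. Define the remaining initial values by
\[
x_4^0=x_{\mathsf B}^1-v,\qquad x_3^0+x_4^0=2x_{\mathsf B}^0,\qquad
y_3^0+y_4^0=2y_{\mathsf B}^0,\qquad \vartheta(y_3^0+2y_4^0)=2y_{\mathsf B}^0.
\]
Let $f_i(x)=\frac12x^\top Hx+(y_i^0-Hx_i^0)^\top x$. Then $y_i^0=\nabla f_i(x_i^0)$. The linear terms sum to zero, so $x^*=0$. By construction, the first iteration agrees with the reference run.

Agents 1 and 2 first move as in (L), so they obtain $\alpha_i^1=\underline\alpha$ and $\theta_i^1=1/\vartheta$. Agent 4 moves by $v$, so $\alpha_4^1=\vartheta\underline\alpha$. Agent 3 moves by $2(x_{\mathsf B}^1-x_{\mathsf B}^0)-v$. For small $v$, (S) and \eqref{eq:flat} give $\alpha_3^1=\alpha_3^0=\vartheta\underline\alpha$. All agents move and all $\alpha_i^0\ge\underline\alpha$, so the initialization is admissible.

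We claim that at every $k\ge1$ the members of the long pair have stepsize $\vartheta\underline\alpha$, while those of the short pair have stepsize $\underline\alpha$ and $\theta_i^k=1/\vartheta$. This holds at $k=1$. If it holds at $k$, then iteration $k$ agrees with the reference run. By (L), the long pair receives stepsize $\underline\alpha$ and ratio $1/\vartheta$. By (S) and \eqref{eq:flat}, the short pair receives stepsize $\sqrt{1+1/\vartheta}\,\underline\alpha=\vartheta\underline\alpha$. This proves the claim.

The first coordinate of $\bar x^k$ therefore equals $r_1^k$ for all $k$, and $\mathsf r(\gamma)\ge r_1\ge1-1/(\gamma\kappa)$. \qed

\section{Proofs of Theorem~\ref{thm:hetero} and Proposition~\ref{prop:dense}}\label{app:hetero}

Let $E_t=W^t-J$ and $S=\sum_{t\ge0}\rho^{-t-1}[E_t]$, so that $\Gamma=S+[J]$. The series converges because $\|E_t\|_2\le\lambda^t$ and $\lambda<\rho$.

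\begin{proof}[Proof of Theorem~\ref{thm:hetero}]
We use a small-gain argument with geometric weights, in the spirit of \cite{diging}, and close it with Lemma~\ref{lem:descent}. Put $\epsilon=1/(2\gamma)\le1/(4\Gamma^2)$ and $v^k=\|\by^k\|_{D^k}$. For $k\ge1$, Lemma~\ref{lem:steps} gives $D^k\preceq\epsilon M^{-1}$. Hence
\begin{equation}\label{eq:weighted}
\|M^{1/2}\bu^k\|\le\sqrt\epsilon\,v^k,\qquad \|\be^k\|_{D^k}\le\sqrt\epsilon\,\|M^{-1/2}\be^k\|.
\end{equation}
Fix $K\ge1$. For a sequence $(X^k)$, let $\|X\|_\beta^2=\sum_{k=1}^K\beta^{-2k}\|X^k\|^2$. Below, $C$ denotes finite constants that do not depend on $K$.

Write $\tilde\bx^k=(I-J)\bx^k$, $\tilde\by^k=(I-J)\by^k$ and $\bg^k=\nabla f(\bx^{k+1})-\nabla f(\bx^k)$. Unrolling \eqref{eq:gt} gives
\[
\tilde\bx^k=E_{k-1}\bx^1-\sum_{t=1}^{k-1}E_t\bu^{k-t},\qquad
\tilde\by^k=E_{k-1}\by^1+\sum_{t=1}^{k-1}E_{t-1}\bg^{k-t}.
\]
Since $\beta\ge\rho>\lambda$ and $E_t$ is symmetric, Young's convolution inequality and \eqref{eq:weighted} yield
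\begin{equation}\label{eq:gains}
\|\Lambda^{1/2}\tilde\bx\|_\beta\le S\sqrt\epsilon\,\|v\|_\beta+C,\qquad
\|M^{-1/2}\tilde\by\|_\beta\le S\|\Lambda^{-1/2}\bg\|_\beta+C.
\end{equation}
The first bound also holds for the shifted sequence $(\tilde\bx^{k+1})$. Its convolution has the same coefficients, with every lag reduced by one.

Smoothness gives $\|\Lambda^{-1/2}\bg^k\|\le\|\Lambda^{1/2}(\bx^{k+1}-\bx^k)\|$. Since $\bx^{k+1}-\bx^k=\tilde\bx^{k+1}-\tilde\bx^k-J\bu^k$, it follows that
\[
\|\Lambda^{-1/2}\bg\|_\beta\le(2S+[J])\sqrt\epsilon\,\|v\|_\beta+C.
\]
Moreover, $\be^k=\tilde\by^k+J\big(\nabla f(\bx^k)-\nabla f(J\bx^k)\big)$, so
\[
\|M^{-1/2}\be^k\|\le\|M^{-1/2}\tilde\by^k\|+[J]\,\|\Lambda^{1/2}\tilde\bx^k\|.
\]
Combining these bounds gives
\begin{equation}\label{eq:loop}
\sqrt\epsilon\,\|M^{-1/2}\be\|_\beta\le2S(S+[J])\,\epsilon\,\|v\|_\beta+C\le\tfrac12\|v\|_\beta+C.
\end{equation}

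We also have $\bar L\|J\bu^k\|^2=\|\Lambda^{1/2}J\bu^k\|^2\le[J]^2\epsilon(v^k)^2\le(v^k)^2/4$. For $k\ge1$, Lemmas~\ref{lem:steps} and \ref{lem:descent} now imply
\[
F_{k+1}\le\beta^2F_k-\tfrac38(v^k)^2+\tfrac\epsilon2\|M^{-1/2}\be^k\|^2.
\]
Multiply by $\beta^{-2k}$, sum over $k=1,\dots,K$, and apply \eqref{eq:loop}. The result is
\[
\beta^{-2K}F_{K+1}+\tfrac18\|v\|_\beta^2\le F_1+C^2.
\]
Thus $F_k=O(\beta^{2k})$, and $\|v\|_\beta$ is bounded uniformly in $K$. By \eqref{eq:gains}, $\|\tilde\bx^k\|=O(\beta^k)$. Finally, $\|\bx^k-\bx^*\|^2\le2F_k/\bar\mu+\|\tilde\bx^k\|^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dense}]
Since $J$ has rank one, $[J]=\sqrt{\kappa_{\rm av}}$. Let $c_t=\max_{i\ne j}|(E_t)_{ij}|$. Bounding the diagonal part in spectral norm and the off-diagonal part in Frobenius norm gives
\begin{equation}\label{eq:split}
[E_t]\le\lambda^t\sqrt{\kappa_{\rm loc}}+nc_t\sqrt{\kappa_{\rm av}}.
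\end{equation}
Let $e_i$ be the $i$th unit vector, and write $We_i=w_{ii}e_i+o_i$. Then $\|o_i\|^2\le b/n$ and $w_{ii}\le\frac1n+\lambda(1-\frac1n)\le1-\delta/2$. Put $c_t'=\max_{i,j}|e_i^\top E_to_j|$. We have $c_0=1/n$ and $c_0'\le b/n$. The identities $E_{t+1}=E_tW=WE_t$ give
\[
c_{t+1}\le(1-\delta/2)c_t+c_t',\qquad c_{t+1}'\le(1-\delta/2)c_t'+\lambda^tb/n.
\]
Multiply by $\rho^{-t-1}$ and sum over $t\ge0$. All sums are finite, since $c_t,c_t'\le\lambda^t$. Using $\rho-(1-\delta/2)=\delta/4$ and $\sum_t\rho^{-t-1}\lambda^t=4/(3\delta)$, we obtain
\begin{align*}
\sum_t\rho^{-t-1}c_t'&\le\frac4\delta\cdot\frac bn\Big(1+\frac4{3\delta}\Big)\le\frac{28b}{3n\delta^2},\\
\sum_t\rho^{-t-1}c_t&\le\frac4\delta\Big(\frac1n+\frac{28b}{3n\delta^2}\Big)\le\frac{42b}{n\delta^3}.
\end{align*}
Summing \eqref{eq:split} with the same weights and adding $[J]$ proves the claim.
\end{proof}

\section{Proof of Proposition~\ref{prop:gain}}\label{app:gain}

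(i) Here $\rho=7/8$, $W^t-J=2^{-t}(I-J)$, $[I]=1$ and $[J]\le\sqrt2$. Hence $\Gamma\le\sqrt2+\frac83(1+\sqrt2)<8$. Since $\mu_i=L_i$, the arithmetic--harmonic mean inequality gives $\bar\mu\ge L_H$. Theorem~\ref{thm:hetero} with $\gamma=128$ gives the claim.

(ii) Use the invariant plane spanned by $\one$ and $e_1$, with first basis vector $\one/\sqrt n$. On this plane, $W=\diag(1,\frac12)$. The restriction of $H$ has determinant $n$ and positive diagonal entries $H_{11}=2-1/n$ and $H_{22}=n+1-H_{11}$. By \eqref{eq:char}, $\chi(z)=(z-1)\pi(z)$, where
\[
\pi(z)=(z-1+\alpha H_{11})\big(z-\tfrac12\big)^2+\tfrac\alpha2(z-1)\big(H_{22}(z-1)+\alpha n\big).
\]
We have $\pi(1)=\alpha H_{11}/4>0$ and $\pi'(1)\ge1/4$. By Lemma~\ref{lem:eig} and $n>120$, it suffices to find a root of $\pi$ with modulus at least $1-60/n$.

We may assume that the roots $z_1,z_2,z_3$ lie in the unit disk. Their sum is $2-\alpha(H_{11}+H_{22}/2)\le2-\alpha n/2$, and it is at least $-3$. Hence $\alpha\le10/n$. Since
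\[
\sum_{j=1}^3\frac1{1-z_j}=\frac{\pi'(1)}{\pi(1)}\ge\frac1{2\alpha},
\]
some root satisfies $|1-z_j|\le6\alpha\le60/n$. \qed

\begin{thebibliography}{99}

\bibitem{xu} J. Xu, S. Zhu, Y. C. Soh, and L. Xie, ``Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2015.

\bibitem{next} P. Di Lorenzo and G. Scutari, ``NEXT: In-network nonconvex optimization,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, 2016.

\bibitem{diging} A. Nedi\'c, A. Olshevsky, and W. Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, 2017.

\bibitem{quli} G. Qu and N. Li, ``Harnessing smoothness to accelerate distributed optimization,'' \emph{IEEE Trans. Control Netw. Syst.}, 2018.

\bibitem{kls} A. Koloskova, T. Lin, and S. U. Stich, ``An improved analysis of gradient tracking for decentralized machine learning,'' in \emph{Proc. NeurIPS}, 2021.

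\bibitem{acs} S. A. Alghunaim, H. Cai, and A. H. Sayed, ``On the spectral dependence of decentralized stochastic gradient tracking,'' arXiv:2611.07958, 2026.

\bibitem{nosu} A. Nedi\'c, A. Olshevsky, W. Shi, and C. A. Uribe, ``Geometrically convergent distributed optimization with uncoordinated step-sizes,'' arXiv:1609.05877, 2016.

\bibitem{frost} R. Xin, C. Xi, and U. A. Khan, ``FROST -- Fast row-stochastic optimization with uncoordinated step-sizes,'' arXiv:1803.09169, 2018.

\bibitem{mjk} G. Malaspina, D. Jakoveti\'c, and N. Kreji\'c, ``Linear convergence rate analysis of a class of exact first-order distributed methods for weight-balanced time-varying networks and uncoordinated step sizes,'' \emph{Optim. Lett.}, 2023, doi:10.1007/s11590-023-02011-x.

\bibitem{mm} Y. Malitsky and K. Mishchenko, ``Adaptive gradient descent without descent,'' in \emph{Proc. ICML}, 2020.

\bibitem{ksg} I. Kuruzov, G. Scutari, and A. Gasnikov, ``Achieving linear convergence with parameter-free algorithms in decentralized optimization,'' in \emph{Proc. NeurIPS}, 2024.

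\bibitem{cks} X. Chen, I. Kuruzov, and G. Scutari, ``A line-search-free method for adaptive decentralized optimization,'' arXiv:2605.00711, 2026.

\bibitem{wang} Y. Wang, L. Ballotta, R. Carli, A. Iannelli, X. Cao, and L. Schenato, ``Adaptive stepsizes with certified convergence in distributed gradient tracking with quadratic costs,'' arXiv:2608.03548, 2026.

\bibitem{cww} Z. Chen, Z. Wang, and Y. Wang, ``Accelerating optimization and machine learning through decentralization,'' arXiv:2604.19518, 2026.

\bibitem{adgt} D. Ghaderyan and S. Werner, ``AdGT: Decentralized gradient tracking with adaptive per-agent stepsizes,'' arXiv:2504.15196, 2025.

\bibitem{page} Z. Li, H. Bao, X. Zhang, and P. Richt\'arik, ``PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization,'' in \emph{Proc. ICML}, 2021.

\end{thebibliography}
\end{document}
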